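# Distribution-Free Convergence Analysis for Learning Two Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent trains neural networks on data of many kinds, but proofs that it recovers a teacher network usually need Gaussian or smooth inputs. We remove this requirement for two layer ReLU networks with a fixed output layer. The input distribution on $\mathbb R^k$ is arbitrary, subject only to a finite second moment. The $n$ teacher neurons are Gaussian, or are Gaussian perturbations of arbitrary weights. With high probability, gradient descent converges at the rates of linear regression from a ball of radius $\tilde\Omega(1/(n^2k))$ around the teacher, in units of the noise level. The condition number and the number of steps enter this radius only through a logarithm. For centered Gaussian teachers, the radius for the $1/T$ rate is optimal up to an absolute constant. It also follows that, for every input distribution and almost every teacher, gradient descent converges locally and linearly to a global minimum.

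**Key words:** Gradient descent, Input distribution, ReLU network, Smoothed analysis

# Chapter 1. Introduction

Neural networks are trained by gradient methods on data that may be discrete, heavy tailed or nearly low dimensional. The loss is not convex, and it is a basic problem to explain when these methods converge. A standard model for this problem lets a teacher network generate the labels and trains a student of the same shape.

For Gaussian inputs, Zhong et al. [16] and Zhang et al. [15] proved local linear convergence, and Zhou et al. [17] treated students wider than the teacher. Yehudai and Shamir [14] allowed much more general inputs for a single neuron. Gao et al. [5] handled general densities by designing a different loss. Kim and Lee [9], and recently Kanj and Lee [8], proved local convergence for related piecewise linear models with sub-Gaussian, anti-concentrated inputs. Du et al. [4] allowed general finite data for very wide random networks, but their perturbation radius is proportional to the least eigenvalue of a Gram matrix.

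Our starting point is the thesis of Park [12], which adapts the smoothness analysis of Du, Lee and Tian [3] to $n$ hidden neurons. Its Theorem 3.4 states that the squared distance to the teacher contracts by the factor
$$1-\eta\,(m_{min}-10m^{ex}_{max})/2 .$$
Here $m_{min}$ is the least eigenvalue of a second moment matrix, and $m^{ex}_{max}$ controls the mass on which student and teacher have different activations. The bound is informative only when $m_{min}>10m^{ex}_{max}$, which is left as a condition on the inputs.

In this paper we obtain a contraction of the same form, with no subtracted term and no smoothness assumption on the inputs. Instead, the teacher weights carry Gaussian noise of standard deviation $\rho$. This is the smoothed model of Spielman and Teng [13], which Daniely et al. [2] used to prove hardness results for learning networks from scratch. Our result is local. With probability $1-\delta$, it holds in a ball of radius of order
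$$\frac{\rho\,\delta}{n^2k\,\ell}\quad\text{for centered teachers},\qquad \frac{\rho\,\delta}{n^2k\,\ell^{3/2}}\quad\text{in general}.$$
The factor $\ell$ is logarithmic in $nk$ and in the condition number or the number of steps. We prove a matching lower bound in the centered case, and we show that without the noise no distribution-free radius exists.

The main idea is to compare the mass near the teacher's hyperplanes with the teacher's Gram matrix direction by direction, rather than with its least eigenvalue. We show that this comparison holds for every distribution and most teachers. The proof combines two known tools: the Gaussian rotation argument of Kane [7] (see also Kindler and O'Donnell [10]), and the log-determinant potential used for linear bandits [1]. The passage from the comparison to convergence follows the tangential cone argument of Hanke et al. [6] (see also [11]).

**Chapter 2** introduces the model and gives the estimate for one neuron. **Chapter 3** contains the main theorem and the lower bounds. **Chapter 4** concludes. The longer proofs are in the appendix.

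# Chapter 2. The case of one neuron

We first fix the network. The input $z\in\mathbb R^k$ has any distribution with $\mathbb E\|z\|^2<\infty$. A plain $\mathbb E$ is an expectation over $z$. The weights are stacked into $W=(w_1,\dots,w_n)\in\mathbb R^{nk}$, and $\sigma(x)=\max(x,0)$. For a fixed $a\in\mathbb R^n$, with entries of any sign, let
$$f(W,z)=\sum_{i=1}^n a_i\,\sigma(w_i^\top z),\qquad L(W)=\tfrac12\,\mathbb E\big(f(W,z)-f(W_*,z)\big)^2 .\tag{2.1}$$
The teacher is $W_*=(w_{1,*},\dots,w_{n,*})$. Average pooling, as in [12], is the case $a_i=1/n$. Biases are included by making one coordinate of $z$ constant.

Put $g(W,z)=\big(a_i\,\mathbb I\{w_i^\top z\ge0\}\,z\big)_{i\le n}\in\mathbb R^{nk}$. Gradient descent is
$$W_{t+1}=W_t-\eta\,G(W_t),\qquad G(W)=\mathbb E\big[(f(W,z)-f(W_*,z))\,g(W,z)\big].\tag{2.2}$$
Stochastic gradient descent (SGD) replaces the expectation by one fresh sample at each step.

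Vector norms are Euclidean, and $\preceq$ is the positive semidefinite order. We write
$$\Lambda=\|a\|^2\,\lambda_{\max}(\mathbb E\,zz^\top)$$
and exclude the trivial case $\Lambda=0$. By Cauchy–Schwarz, for any functions $s_i(z)\in\{0,1\}$ and any $V=(v_1,\dots,v_n)$,
$$\mathbb E\Big(\sum_i a_is_i(z)\,v_i^\top z\Big)^2\le\Lambda\|V\|^2.\tag{2.3}$$

Already for $n=1$, a fixed teacher has no distribution-free basin. Take $a_1=1$, $w_*=(1,0)$, and $z$ uniform on $\{(1,0),(\gamma,1)\}$ with $\gamma>0$. Then $w=(1,-2\gamma)$ is a local minimum with loss $\gamma^2/4$, at distance $2\gamma$ from $w_*$. Yet the second moment of the teacher's active inputs tends to $I/2$ as $\gamma\to0$. The obstruction is an informative input that lies close to the teacher's hyperplane.

The next definition measures how informative such inputs are. We allow a general feature on each side of the hyperplane, since the other neurons will later contribute to both sides.

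**Definition 2.1.** *Let $\alpha,\beta:\mathbb R^k\to\mathbb R^p$ be square integrable, with $\alpha(0)=\beta(0)=0$. Let $h_w(z)=\beta(z)$ if $w^\top z\ge0$, and $h_w(z)=\alpha(z)$ otherwise. Put $C(z)=\alpha\alpha^\top+\beta\beta^\top$. For $r,\lambda>0$, define*
$$\begin{aligned}
A(w)&=\mathbb E\,h_wh_w^\top, & D(w)&=\mathbb E\big[\mathbb I\{|w^\top z|\le r\|z\|\}\,C(z)\big],\\
X_\lambda(w)&=\operatorname{tr}\big[(A(w)+\lambda I)^{-1}D(w)\big],\quad & \Gamma_\lambda&=\log\det(I+\mathbb EC/\lambda).
\end{aligned}$$

The trace of a positive semidefinite matrix bounds its norm, so
$$D(w)\preceq X_\lambda(w)\,(A(w)+\lambda I).\tag{2.4}$$
For a single neuron, take $\alpha=0$ and $\beta=z$. Then (2.4) compares the second moment in a band around the hyperplane with the second moment on the active side.

**Theorem 2.2.** *Let $w\sim N(\bar w,\rho^2I_k)$, $\kappa\ge1$ and $0<r\le\rho/(8\kappa)$. Suppose that $\bar w=0$ or that $\kappa^2\ge2\log(1+\operatorname{tr}\mathbb EC/\lambda)$. Then, for every input distribution,*
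$$\mathbb E_w\log\big(1+X_\lambda(w)\big)\le225\,\kappa\,\Gamma_\lambda\,\frac r\rho .\tag{2.5}$$

*Proof.* See Section 5.1. □

Using $(A+\lambda I)^{-1}\preceq I/\lambda$ and the Gaussian density of $w^\top z$ would give a bound proportional to $1/\lambda$. The bound (2.5) depends on $\lambda$ only logarithmically. The reason is that each time the moving hyperplane crosses an informative set of inputs, a monotone determinant changes by a constant factor. This can happen only $O(\Gamma_\lambda)$ times.

# Chapter 3. Generalization to n neurons

With several neurons, one input can lie in several bands. We count it with its multiplicity.

**Definition 3.1.** *For $r>0$, let $\chi_i(z)=\mathbb I\{|w_{i,*}^\top z|\le r\|z\|\}$ and $N(z)=\sum_i\chi_i(z)$. With $g_*=g(W_*,z)$, define the $nk\times nk$ matrices*
$$H=\mathbb E\,g_*g_*^\top,\qquad M_r=\operatorname{blockdiag}\big(a_i^2\,\mathbb E[N\chi_i\,zz^\top]\big)_{i\le n}.$$

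For average pooling, $H$ is the matrix $\mathbf B_{0,0,0}$ of [12] at $W=W_*$. Thus $\lambda_{\min}(H)$ is the value of $m_{min}$ at angle zero.

**Assumption 3.2** (relative smoothness with parameters $r,\lambda>0$).
$$M_r\preceq\tfrac1{100}\,(H+\lambda I).$$

We first show that this assumption implies convergence for a fixed teacher. We then prove that it holds with high probability.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds, that $0<\eta\le1/(2\Lambda)$, and that $\|W_0-W_*\|\le r/2$.*

*(a) For every integer $1\le T\le1/(\eta\lambda)$,*
$$\frac1T\sum_{t=0}^{T-1}L(W_t)\le\frac{2\|W_0-W_*\|^2}{\eta T}.\tag{3.1}$$

*(b) Let $\lambda\le m\le\Lambda$. Suppose that $H$ has no eigenvalue in $(0,m)$ and that $\ker H\subseteq\ker M_r$. Let $P$ be the orthogonal projection onto the range of $H$, and put $W_\infty=W_*+(I-P)(W_0-W_*)$. Then $L(W_\infty)=0$, and for all $t\ge0$,*
$$\|W_{t+1}-W_\infty\|^2\le\Big(1-\frac{\eta m}2\Big)\|W_t-W_\infty\|^2.\tag{3.2}$$

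*(c) Suppose also that $\|a\|^2\|z\|^2\le B$ almost surely, $\eta\le1/(2B)$, and $\|W_0-W_*\|\le\sqrt{\delta'}\,r/2$ for some $\delta'\in(0,1)$. With probability at least $1-\delta'$, SGD satisfies (a) with the right side divided by $\delta'$. Under the hypotheses of (b), with probability at least $1-\delta'$, it satisfies*
$$\|W_t-W_\infty\|^2\le(1-\eta m/2)^t\,\|W_0-W_\infty\|^2/\delta'\qquad\text{for all }t.$$

*Proof.* See Section 5.2. □

From now on the input distribution, the vector $a$, and a center $\bar W\in\mathbb R^{nk}$ are fixed arbitrarily. The teacher is then drawn as $W_*\sim N(\bar W,\rho^2I_{nk})$. For $\lambda>0$ and $\delta\in(0,1)$, put
$$\ell=\log\Big(e+\frac{2nk\Lambda}\lambda\Big),\qquad
\kappa=\begin{cases}1,&\bar W=0,\\ \sqrt{2\ell},&\bar W\ne0,\end{cases}\qquad
r=\frac{\rho\,\delta}{50000\,\kappa\,n^2k\,\ell}.\tag{3.3}$$

**Theorem 3.4** (main theorem). *For every input distribution with finite second moment, Assumption 3.2 holds for the radius (3.3) with probability at least $1-\delta$. If $\bar W=0$, the event can be chosen so that also $\ker H\subseteq\ker M_r$.*

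*On this event, the following hold for all $\|W_0-W_*\|\le r/2$ and all $0<\eta\le1/(2\Lambda)$.*

1. *The rate (3.1) holds for all $1\le T\le1/(\eta\lambda)$, with no condition on $H$.*
2. *If $\lambda_{\min}(H)\ge\lambda$, then for all $t\ge0$,*
$$\|W_{t+1}-W_*\|^2\le\Big(1-\frac{\eta\,\lambda_{\min}(H)}2\Big)\|W_t-W_*\|^2 .$$
3. *If $\bar W=0$, then $H$ may be singular: (3.2) holds, with $L(W_\infty)=0$, for every $m\in[\lambda,\Lambda]$ such that $H$ has no eigenvalue in $(0,m)$.*

*Proof.* The three conclusions follow from the first paragraph and Theorem 3.3, so we prove the first paragraph.

Fix $i$ and condition on all teacher neurons except $w_{i,*}$. Let
$$\omega_i(z)=1+\sum_{j\ne i}\chi_j(z)\in[1,n].$$
Let $g^{i,0}$ and $g^{i,1}$ be $g_*$ with its $i$th indicator replaced by $0$ and by $1$. The functions $\alpha=\sqrt{\omega_i}\,g^{i,0}$ and $\beta=\sqrt{\omega_i}\,g^{i,1}$ do not depend on $w_{i,*}$. Write $A_i,D_i,X_i$ for the quantities of Definition 2.1 at $w=w_{i,*}$.

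By (2.3), $\mathbb EC\preceq2n\Lambda I$. Also $\operatorname{tr}\mathbb EC\le2n\|a\|^2\,\mathbb E\|z\|^2\le2nk\Lambda$. Hence Theorem 2.2 applies and gives
$$\mathbb E_{W_*}\log(1+X_i)\le225\,\kappa\,nk\log\Big(1+\frac{2n\Lambda}\lambda\Big)\frac r\rho.\tag{3.4}$$
Let $X=\sum_iX_i$. We have $\log(1+X)\le\sum_i\log(1+X_i)$ and $\log(1+\frac1{201})\ge\frac1{202}$. Markov's inequality therefore yields
$$\mathbb P\big(X>\tfrac1{201}\big)\le202\cdot225\,\kappa\,n^2k\ell\,r/\rho=0.909\,\delta.$$

Suppose that $X\le1/201$, and put $\hat H=\mathbb E[(1+N)g_*g_*^\top]$. Since $A_i=\mathbb E[\omega_ig_*g_*^\top]\preceq\hat H$, inequality (2.4) gives
$$\sum_iD_i\preceq X(\hat H+\lambda I).$$
The vector $\sqrt{\omega_i}\,g_*$ equals $\alpha$ or $\beta$, and $\omega_i\ge1$. Thus $\mathbb E[\chi_ig_*g_*^\top]\preceq D_i$. Summing over $i$ gives $\hat H-H\preceq X(\hat H+\lambda I)$, that is,
$$\hat H+\lambda I\preceq\frac{H+\lambda I}{1-X}.$$

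When $\chi_i=1$ we have $\omega_i=N$. Then $\beta-\alpha$ equals $\sqrt N a_iz$ in block $i$ and is zero elsewhere. Since $(\beta-\alpha)(\beta-\alpha)^\top\preceq2C$, we obtain
$$M_r\preceq2\sum_iD_i\preceq\frac{2X}{1-X}(H+\lambda I)\preceq\frac1{100}(H+\lambda I).\tag{3.5}$$
The first inequality in (3.5) holds for every teacher.

Now let $\bar W=0$. Suppose that a unit vector $V$ lies in $\ker H$ but not in $\ker M_r$. Then $g_*^\top V=0$ almost surely, so $A_iV=0$ for all $i$. By the first inequality in (3.5), $V^\top D_iV>0$ for some $i$.

Keep $r$ fixed and replace $\lambda$ by $\lambda'$. For this $i$ we have $X_i\ge V^\top D_iV/\lambda'$, and so
$$\liminf_{\lambda'\to0}\ \sum_i\frac{\log(1+X_i)}{\log(1/\lambda')}\ge1.$$
Because $\bar W=0$, inequality (3.4) holds with $\kappa=1$ for every $\lambda'$. By Fatou's lemma, such a $V$ exists with probability at most $225\,n^2k\,r/\rho\le0.005\,\delta$. The two failure probabilities sum to less than $\delta$. □

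For example, take $\eta=1/(2\Lambda)$ and $\lambda=2\Lambda/T$. Then $\ell=\log(e+nkT)$, so the radius does not depend on the distribution at all. One of the first $T$ iterates has loss at most $4\Lambda\|W_0-W_*\|^2/T$. The theorem also applies to the training loss on any finite set of inputs chosen independently of the teacher's noise.

**Corollary 3.5.** *Fix any input distribution with finite second moment. For Lebesgue almost every $W_*$, gradient descent with $0<\eta\le1/(2\Lambda)$ converges linearly to a point of zero loss from every initialization in some ball around $W_*$.*

*Proof.* Take $\bar W=0$, $\rho=1$ and $\delta\in(0,1)$. Choose $\lambda\le\Lambda$ so small that $H$ has an eigenvalue in $(0,\lambda)$ with probability at most $\delta$. By the third conclusion of Theorem 3.4, the exceptional teachers lie in a set of Gaussian measure at most $2\delta$. Let $\delta\to0$. □

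It remains to ask whether the radius can be enlarged. In the centered case it cannot.

**Theorem 3.6.** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $n\ge3$, $k\ge2$, $0<\delta\le\delta_0$, $a_i=1/n$, and $W_*\sim N(0,\rho^2I)$.*

*(a) For some finitely supported input distribution, with probability at least $\delta$, the loss has a local minimum $U$ with $G(U)=0$ and*
$$\|U-W_*\|\le\frac{C\rho\,\delta}{n^2k},\qquad L(U)\ge\frac{c\,\Lambda}{n^3}\|U-W_*\|^2>0.$$

*(b) Let $Q\ge C(nk)^4$. For some finitely supported input distribution and $\lambda=\Lambda/Q$, with probability at least $\delta$, there is an initialization with*
$$\|W_0-W_*\|\le\frac{C\rho\,\delta}{n^2k\,\ell}$$
*such that, for every $0<\eta\le1/(2\Lambda)$, inequality (3.1) fails for some $1\le T\le1/(\eta\lambda)$.*

*Proof.* See Section 5.3. □

Part (b) matches (3.3) for centered teachers in $n$, $k$, $\delta$, $\rho$ and $\ell$ simultaneously. Part (a) shows that, one logarithmic factor farther out, gradient descent can stop altogether. In particular, the ball of radius $\|W_*\|$ considered in [12] is not available without assumptions on the inputs.

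# Chapter 4. Conclusion

We have shown that local convergence for two layer ReLU networks does not require a smooth input distribution. For one neuron, a determinant argument bounds the information carried by inputs near a random hyperplane. For $n$ neurons, this bound gives relative smoothness, and hence the rates of linear regression for gradient descent and SGD. For centered Gaussian teachers, the distribution-free radius for the rate (3.1) has exact order $\rho\delta/(n^2k\ell)$ in the range covered by Theorem 3.6.

The results assume an initialization near the teacher, equal widths, a fixed output layer and noiseless labels. We do not know whether the extra factor $\sqrt\ell$ is needed for nonzero centers. It is also open whether the logarithm can be reduced when one asks only for eventual convergence, and whether a similar statement holds for deeper networks.

# Bibliography

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, NeurIPS, 2011.

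[2] A. Daniely, N. Srebro, and G. Vardi, *Computational complexity of learning neural networks: smoothness and degeneracy*, arXiv:2302.07426, (2023).

[3] S. S. Du, J. D. Lee, and Y. Tian, *When is a convolutional filter easy to learn?*, arXiv:1709.06129, (2017).

[4] S. S. Du, X. Zhai, B. Póczos, and A. Singh, *Gradient descent provably optimizes over-parameterized neural networks*, ICLR, 2019.

[5] W. Gao, A. V. Makkuva, S. Oh, and P. Viswanath, *Learning one-hidden-layer neural networks under general input distributions*, arXiv:1810.04133, (2018).

[6] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numerische Mathematik, 72 (1995), pp. 21–37.

[7] D. M. Kane, *The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions*, Computational Complexity, 20 (2011).

[8] H. Kanj and K. Lee, *Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions*, arXiv:2605.06959, (2026).

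[9] S. Kim and K. Lee, *Max-affine regression via first-order methods*, arXiv:2308.08070, (2023).

[10] G. Kindler and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, CCC, 2012.

[11] S. Kindermann, *Convergence of the gradient method for ill-posed problems*, arXiv:1606.00274, (2016).

[12] J. Park, *Input distribution analysis for learning two layer neural network*, Master's thesis, Seoul National University, 2019.

[13] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, Journal of the ACM, 51 (2004), pp. 385–463.

[14] G. Yehudai and O. Shamir, *Learning a single neuron with gradient methods*, arXiv:2001.05205, (2020).

[15] X. Zhang, Y. Yu, L. Wang, and Q. Gu, *Learning one-hidden-layer ReLU networks via gradient descent*, arXiv:1806.07808, (2018).

[16] K. Zhong, Z. Song, P. Jain, P. L. Bartlett, and I. S. Dhillon, *Recovery guarantees for one-hidden-layer neural networks*, ICML, 2017.

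[17] M. Zhou, R. Ge, and C. Jin, *A local convergence theory for mildly over-parameterized two-layer neural network*, arXiv:2102.02410, (2021).

# Chapter 5. Appendix

## 5.1 Proof of Theorem 2.2

Put $s=r/\rho$, $\theta=4s$ and $J=\lfloor1/(2\kappa\theta)\rfloor$. Since $\theta\le1/(2\kappa)$, we have $J\ge1$, $J\ge1/(16\kappa s)$ and $J\theta\le1/(2\kappa)$.

**A path of teachers.** Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^k$, and set
$$\xi(\phi)=\xi\cos\phi+\xi'\sin\phi,\qquad w_j=\bar w+\rho\,\xi(j\theta)\quad(0\le j\le J).$$
For each $\phi$, the vector $\xi(\phi)$ and its derivative $\dot\xi(\phi)$ are independent standard Gaussians.

Let $\epsilon_j(z)=1$ if $w_j^\top z\ge0$, and $\epsilon_j(z)=-1$ otherwise. For $0\le j<J$, define
$$\begin{aligned}
S_j&=\{z\ne0:\ |w_j^\top z|\le r\|z\|,\ \ |\xi(j\theta)^\top z|\le\kappa\|z\|\},\\
Z_j&=\{z\in S_j:\ \epsilon_j(z)\,\dot\xi(j\theta)^\top z\le-\|z\|\}.
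\end{aligned}$$
Take $z\in Z_j$ and $|\psi|\le1/(2\kappa)$. Since $\dot\xi(j\theta+\psi)=\dot\xi(j\theta)\cos\psi-\xi(j\theta)\sin\psi$,
$$\epsilon_j(z)\,\dot\xi(j\theta+\psi)^\top z\le\big(-\tfrac78+\tfrac12\big)\|z\|=-\tfrac38\|z\|.$$
Thus $\phi\mapsto(\bar w+\rho\xi(\phi))^\top z$ is strictly monotone on all of $[0,J\theta]$. Moreover,
$$\epsilon_j(z)\,w_{j+1}^\top z\le\big(r-\tfrac38\rho\theta\big)\|z\|<0.$$
So the activation of $z$ changes between $w_j$ and $w_{j+1}$, and at no other step. In particular, the sets $Z_j$ are disjoint.

**Two monotone determinants.** Define
$$C_j^+=\mathbb E[\mathbb I_{Z_j}h_{w_J}h_{w_J}^\top],\qquad C_j^-=\mathbb E[\mathbb I_{Z_j}h_{w_0}h_{w_0}^\top],$$
so that $C_j^++C_j^-=\mathbb E[\mathbb I_{Z_j}C]$. For $0\le j\le J$, let
$$F_j^+=\lambda I+\sum_{l<j}C_l^+,\qquad F_j^-=\lambda I+\sum_{j\le l<J}C_l^-.$$
On $Z_l$ we have $h_{w_j}=h_{w_J}$ if $l<j$, and $h_{w_j}=h_{w_0}$ if $l\ge j$. Hence, for $j<J$, the matrix $A(w_j)+\lambda I$ dominates both $F_j^+$ and $F_{j+1}^-$.

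Let $\nu_j$ be the finite measure
$$\nu_j(S)=\operatorname{tr}\big[(A(w_j)+\lambda I)^{-1}\mathbb E[\mathbb I_SC]\big].$$
Using $1+\operatorname{tr}Y\le\det(I+Y)$ for $Y\succeq0$, we get
$$\begin{aligned}
1+\nu_j(Z_j)&\le\big(1+\operatorname{tr}[(F_j^+)^{-1}C_j^+]\big)\big(1+\operatorname{tr}[(F_{j+1}^-)^{-1}C_j^-]\big)\\
&\le\frac{\det F_{j+1}^+}{\det F_j^+}\cdot\frac{\det F_j^-}{\det F_{j+1}^-}.
\end{aligned}$$
The product over $j$ telescopes. We have $F_0^+=F_J^-=\lambda I$, and both $F_J^+$ and $F_0^-$ are at most $\lambda I+\mathbb EC$. Therefore, for all $\xi,\xi'$,
$$\sum_{j<J}\log(1+\nu_j(Z_j))\le2\Gamma_\lambda.\tag{5.1}$$

**Averaging.** Condition on $\xi(j\theta)$. This fixes $S_j$, $\nu_j$ and $\epsilon_j$. Each $z\in S_j$ then lies in $Z_j$ with probability $\mathbb P(N(0,1)\ge1)>1/7$. So $\nu_j(Z_j)$ takes values in $[0,\nu_j(S_j)]$ and has conditional mean at least $\nu_j(S_j)/7$.

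By concavity, $\log(1+y)\ge(y/x)\log(1+x)$ whenever $0\le y\le x$ and $x>0$. Hence
$$\mathbb E_{\xi,\xi'}\log(1+\nu_j(Z_j))\ge\tfrac17\,\mathbb E_{\xi,\xi'}\log(1+\nu_j(S_j)).$$
The right side does not depend on $j$. By (5.1),
$$\mathbb E_\xi\log(1+\nu_0(S_0))\le14\,\Gamma_\lambda/J\le224\,\kappa s\,\Gamma_\lambda.\tag{5.2}$$

**The remaining inputs.** We have $X_\lambda(w_0)=\nu_0(S_0)+\nu_0(S')$, where
$$S'=\{z:\ |w_0^\top z|\le r\|z\|,\ \ |\xi^\top z|>\kappa\|z\|\}.$$
If $\bar w=0$, then $S'$ is empty because $s\le\kappa$.

Otherwise put $\tau=\operatorname{tr}\mathbb EC/\lambda$. For a fixed $z\ne0$, membership in $S'$ confines the standard Gaussian $\xi^\top z/\|z\|$ to the part of an interval of length $2s$ that lies outside $[-\kappa,\kappa]$. This has probability at most $se^{-\kappa^2/2}\le s/(1+\tau)$. Since $(A+\lambda I)^{-1}\preceq I/\lambda$,
$$\mathbb E_\xi\,\nu_0(S')\le\frac{s\tau}{1+\tau}\le s\log(1+\tau)\le s\,\Gamma_\lambda.$$
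Together with (5.2) and $\log(1+x+y)\le\log(1+x)+y$, this proves (2.5). □

## 5.2 Proof of Theorem 3.3

**One step.** Let $\Delta=W-W_*$ satisfy $\|\Delta\|\le r$. Put
$$q=\Delta^\top H\Delta,\qquad b=\Delta^\top M_r\Delta,\qquad R=f(W,z)-f(W_*,z).$$
If $\chi_i(z)=0$, then $w_i^\top z$ and $w_{i,*}^\top z$ have the same sign. Also $|\sigma(u+d)-\sigma(u)-\mathbb I\{u\ge0\}d|\le|d|$ for all real $u,d$. Therefore
$$R=g_*^\top\Delta+e_1,\qquad g(W,z)^\top\Delta=g_*^\top\Delta+e_2,\qquad |e_1|,|e_2|\le\sum_i\chi_i\,|a_i\Delta_i^\top z|.$$
The last sum has at most $N(z)$ nonzero terms, so Cauchy–Schwarz gives $\mathbb Ee_1^2,\mathbb Ee_2^2\le b$. Using $2\sqrt{qb}\le q/4+4b$,
$$G(W)^\top\Delta\ge q-2\sqrt{qb}-b\ge\tfrac34q-5b,\qquad 2L(W)=\mathbb ER^2\le\tfrac54q+5b.\tag{5.3}$$
By (2.3), $\|G(W)\|^2\le\Lambda\,\mathbb ER^2$. Since $\eta\Lambda\le1/2$, the next error $\Delta^+=\Delta-\eta G(W)$ satisfies
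$$\|\Delta^+\|^2\le\|\Delta\|^2-\eta\big(\tfrac78q-\tfrac{25}2b\big).\tag{5.4}$$

In the rest of the proof, $\Delta^t=W_t-W_*$.

**Part (a).** Assumption 3.2 gives $b\le(q+\lambda\|\Delta\|^2)/100$. By (5.3),
$$\tfrac78q-\tfrac{25}2b-L(W)\ge\tfrac14q-15b\ge-0.15\,\lambda\|\Delta\|^2.$$
With $\zeta=1+0.15\,\eta\lambda$, this gives $\|\Delta^+\|^2\le\zeta\|\Delta\|^2-\eta L(W)$. Hence
$$\Phi_t=\zeta^{-t}\|\Delta^t\|^2+\eta\sum_{u<t}\zeta^{-(u+1)}L(W_u)$$
is nonincreasing up to and including the first time at which $\|\Delta^t\|>r$.

For $t\le1/(\eta\lambda)$ we have $\zeta^t\le2$. A first exit at such a time would give $\|\Delta^t\|^2\le2\|\Delta^0\|^2\le r^2/2$, a contradiction. Thus $\Phi_T\le\|\Delta^0\|^2$, which implies (3.1).

**Part (b).** Let $V\in\ker H\subseteq\ker M_r$. Almost surely, $g_*^\top V=0$ and $\chi_ia_iv_i^\top z=0$ for all $i$. So $g(W,z)^\top V=0$ almost surely whenever $\|\Delta\|\le r$. The update therefore lies in the range of $H$ and leaves $(I-P)\Delta$ unchanged.

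Both $q$ and $b$ depend only on $P\Delta$. Thus $q\ge m\|P\Delta\|^2$ and $b\le(q+\lambda\|P\Delta\|^2)/100$. By (5.4),
$$\|P\Delta^+\|^2\le\|P\Delta\|^2-\eta\big(\tfrac34q-\tfrac18\lambda\|P\Delta\|^2\big)\le\Big(1-\frac{\eta m}2\Big)\|P\Delta\|^2.$$
By induction the iterates stay in the ball, and $P\Delta^t=W_t-W_\infty$. This proves (3.2). At $W_\infty$ we have $q=b=0$, so $L(W_\infty)=0$ by (5.3).

**Part (c).** The stochastic gradient has mean $G(W)$ and second moment at most $B\,\mathbb ER^2$. So (5.4) holds in conditional expectation.

Stop the process when $\|\Delta^t\|$ first exceeds $r$. The stopped $\Phi_t$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta'$ it never exceeds $\|\Delta^0\|^2/\delta'\le r^2/4$. On this event the argument of part (a) excludes an exit up to time $1/(\eta\lambda)$ and gives the stated bound.

Under the hypotheses of (b), the stochastic updates before stopping lie in the range of $H$ almost surely. Apply the same inequality to the stopped supermartingale $(1-\eta m/2)^{-t}\|P\Delta^t\|^2$. On the resulting event $\|\Delta^t\|^2\le\|\Delta^0\|^2/\delta'\le r^2/4$ up to and including the stopping time. So the process never stops, and the second bound follows. □

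## 5.3 Proof of Theorem 3.6

By homogeneity we may take $\rho=1$. We may also take $a_i=1$. This multiplies $L$, $\Lambda$ and $\lambda$ by $n^2$ and divides $\eta$ by $n^2$, which leaves the statements unchanged.

**The inputs.** Let $J\ge1$ be an integer, to be chosen in each part. Set
$$b=10^{-7},\quad K=\lfloor k/2\rfloor,\quad h=\frac b{nJ},\quad c_0=\frac{e^{-4}}{2\pi},\quad c_1=\frac{c_0^3}{900},\quad \gamma=\frac{2\delta}{c_1n^2JK}.$$
With $\delta_0=c_1b/200$, we have $\gamma\le b/(100n^2J)\le h/300$.

Choose $K$ disjoint pairs of coordinates, called blocks. Divide $[0,1)$ into $n$ windows $[o,o+1/n)$. In each window place the points
$$x_l=o+\frac1{2n}+(l-1)h,\qquad1\le l\le J+2.$$
They span an interval of length at most $2b/n$.

To draw $z$, choose a block and a window uniformly, and choose $l$ with a probability $\pi_l$ specified below. Let $z$ equal $(x_l,1)$ in that block and zero elsewhere. This input has mass $\mu_l=\pi_l/(nK)$, and $\Lambda\le2n/K$.

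The loss is a sum over blocks, and gradient descent acts on each block separately. Within a block, we identify a neuron with its pre-activation, an affine function of $x$ with independent standard Gaussian coefficients.

**The event.** Fix a block, a window, an index $j\le J$, and an ordered triple of distinct neurons, called left, middle and right. Consider the following event.

- The three neurons have slopes in $[1,2]$. Their zeros lie in $o+[0.1,0.2]/n$, in $x_j+[\gamma,2\gamma]$, and in $o+[0.8,0.9]/n$, respectively.
- Every other neuron has no zero in this window, and has absolute value greater than $4\gamma$ at all input points of the block.

The slope $p$ and the zero $\tau$ of a neuron have joint density $|p|e^{-p^2(1+\tau^2)/2}/(2\pi)$. This is at least $c_0$ on $[1,2]\times[0,1]$. The zero is Cauchy distributed, so each other neuron violates the second condition with probability at most
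$$\frac1{\pi n}+n(J+2)\frac{8\gamma}{\sqrt{2\pi}}\le\frac1{2n}.$$
The event therefore has probability at least $c_0^3\gamma/(200n^2)$.

On this event, the middle neuron at $x_j$ is the only neuron and point in the block with absolute value at most $4\gamma$. The left and right neurons have the only other zeros in that window. Thus the events for different windows, indices and triples are disjoint. Their union has probability at least
$$nJ\cdot n(n-1)(n-2)\cdot\frac{c_0^3\gamma}{200n^2}\ge c_1n^2J\gamma=\frac{2\delta}K.$$
The blocks are independent, so some such event occurs with probability at least $1-e^{-2\delta}\ge\delta$. Fix one that occurs. Write $-d$ for the value of the middle neuron at $x_j$, so that $\gamma\le d\le4\gamma$.

**The student.** Let $u$ be an affine function with $0\le u(x_j)\le\gamma/2$ and slope at most $12\gamma$ in absolute value. Then $|u|\le5\gamma$ on the closed window, and the coefficient vector of $u$ has norm at most $18\gamma$.

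Obtain $U$ from $W_*$ by adding $-5\gamma$, $5\gamma+u$ and $-u$ to the left, middle and right neurons in this block. Then
$$\|U-W_*\|\le30\gamma\le\frac{180\,\delta}{c_1n^2kJ}.\tag{5.5}$$
The three modified neurons still have positive slopes. Direct substitution gives the following bounds.

| Neuron | At most $-\gamma$ at | At least $\gamma$ at |
|---|---|---|
| left | $o$ | $x_1$ |
| middle | $x_j-h$ | $x_j$ |
| right | $x_{J+2}$ | $o+1/n$ |

Hence every neuron of $U$ has absolute value at least $\gamma$ at every input of the block. Let $\mathcal B$ be the closed ball of radius $\gamma/4$ around $U$ in the coordinates of this block. Since $\|z\|\le\sqrt2$, no activation changes on $\mathcal B$. There the loss is a convex quadratic, and its Hessian is at most $\Lambda I$ by (2.3).

At inputs to the left of the window, the three neurons are inactive in both networks. At inputs to the right, they are active in both networks and their changes cancel. So the residual of $U$ vanishes outside this window, and at $x_l$ it equals
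$$R_l=\begin{cases}-5\gamma,&l<j,\\ u(x_j)-d,&l=j,\\ u(x_l),&l>j.\end{cases}\tag{5.6}$$

Put $v=\sum_l\mu_lR_l\,(x_l,1)$. Every neuron except the middle one has a constant activation on $x_1,\dots,x_{J+2}$, so its gradient in this block is $v$ or $0$. The gradient of the middle neuron is $v-\sum_{l<j}\mu_lR_l(x_l,1)$. The other blocks have zero loss and zero gradient.

**Part (a).** Take $J=1$, so that $j=1$, and let $(\pi_1,\pi_2,\pi_3)$ be proportional to $(h,1,1)$. Put $y=d/(5+1/h)\le4\gamma h$. Let $u$ take the values $5y,2y,-y$ at $x_1,x_2,x_3$. Its slope is $-3y/h$, so it meets the requirements above.

By (5.6), $(R_1,R_2,R_3)=(-y/h,\,2y,\,-y)$. Thus $(\mu_lR_l)_l$ is proportional to $(-1,2,-1)$. The points are equally spaced, so $v=0$ and $G(U)=0$. The loss of this block is convex on $\mathcal B$, and the other blocks are at their minimum value zero. Hence $U$ is a local minimum.

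Finally, $|R_1|=d/(1+5h)\ge\gamma/2$ and $\mu_1\ge b/(3n^2K)$. Therefore
$$L(U)\ge\frac{b\gamma^2}{24n^2K}\ge\frac{b\,\Lambda\gamma^2}{48n^3}.$$
Together with (5.5), this proves (a).

**Part (b).** Take $C\ge b^{-6}$, and let $J$ be the largest integer with $b^{-(J+2)}\le\sqrt Q$. Then $J\ge1$, and $\ell=\log(e+2nkQ)\le2\log Q$. Hence
$$4J\ge J+3>\frac{\log Q}{2\log(1/b)}\ge\frac{\ell}{4\log(1/b)}.$$
For large enough $C$, (5.5) is the required bound on the distance.

Let $\pi_l$ be proportional to $b^{J+2-l}$. Then $\mu_j=b\mu_{j+1}$ and $\sum_{l<j}\mu_l\le1.1\,b\mu_j$. Put
$$S=d\mu_j+5\gamma\sum_{l<j}\mu_l\le5\gamma\mu_j,$$
and let $u$ be the constant $S/\sum_{l\ge j}\mu_l$. It lies in $[0,5b\gamma]$, so it meets the requirements above.

By (5.6), $\sum_l\mu_lR_l=0$ and $\sum_l\mu_l|R_l|\le2S$. Consequently
$$\|v\|=\Big|\sum_l\mu_lR_l(x_l-x_1)\Big|\le20\,b\gamma\mu_j/n.$$
The gradient of the middle neuron differs from $v$ by at most $5\sqrt2\,\gamma\cdot1.1\,b\mu_j\le8b\gamma\mu_j$. Since $n\ge3$ and $|R_j|\ge\gamma/2$,
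$$\|G(U)\|\le\big(20/\sqrt n+8\big)b\gamma\mu_j\le20\,b\gamma\mu_j,\qquad L(U)\ge\mu_j\gamma^2/8.$$
By convexity, every $W\in\mathcal B$ satisfies
$$L(W)\ge L(U)-\|G(U)\|\,\gamma/4\ge\mu_j\gamma^2/10.$$

Start at $W_0=U$ with any $0<\eta\le1/(2\Lambda)$, and let $T=\lceil1/(80\,b\eta\mu_j)\rceil$. A step between two points of $\mathcal B$ multiplies the gradient by $I-\eta\nabla^2L$, which has norm at most one. By induction,
$$\|W_t-U\|\le t\eta\|G(U)\|\le\gamma/4\qquad\text{for all }t<T.$$
It follows that
$$\eta\sum_{t<T}L(W_t)\ge\frac{\gamma^2}{800\,b}=12500\,\gamma^2>2\|W_0-W_*\|^2,$$
so (3.1) fails at time $T$.

It remains to check that this time is admissible. We have $\mu_j\ge b^{J+1}/(2nK)$, $\Lambda\le2n/K$ and $n^2\le\sqrt Q$. Therefore
$$\Lambda\eta T\le\frac{\Lambda}{80\,b\mu_j}+\frac12\le n^2b^{-(J+2)}\le Q,$$
which is $T\le1/(\eta\lambda)$. □
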